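\documentclass[11pt,reqno]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\rme{\mathrm{e}}
\def\rmi{\mathrm{i}}
\def\rmd{\mathrm{d}}
\def\Toe{\mathsf{T}}
\def\Risk{\mathcal{R}}
\def\one{\mathbf{1}}

\begin{document}
\title{Adaptive estimation of the memory parameter of a Gaussian series\\ from a budget of epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian series of length $N$ has memory parameter $d$ and a short-memory component of smoothness $\beta$ at frequency zero. It is stored in epochs of length $n$, and only $g$ epochs, that is $M=gn$ values, may be read. For $d$ and $\beta$ in compact subintervals of $(-1/2,1/2)$ and $(0,\infty)$, we find the minimax rate for estimating $d$ over all sequential rules for choosing the epochs, both when $\beta$ is known and when it is not. For $d>0$, $n=1$ and a sufficiently long record, the optimal rate is $(M/\log^kM)^{-\beta/(2\beta+1-2d)}$, polynomially faster than for $M$ consecutive values. Here $k=0$ for sequential reading with $\beta$ known, $k=1$ if either $\beta$ is unknown or the epochs must be chosen in advance, and $k=2$ under both restrictions.
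\end{abstract}

\section{Introduction}
Let $\{X_t\}$ be a stationary Gaussian process with unknown mean, whose spectral density satisfies
\begin{equation}\label{eq:model}
f(\omega)=|\omega|^{-2d}f_\star(\omega),\qquad |f_\star(\omega)-f_\star(0)|\le\mu f_\star(0)|\omega|^\beta,\qquad \omega\in[-\pi,\pi],
\end{equation}
with $f_\star(0)>0$ and $|d|<1/2$. No smoothness is required away from zero. The estimation of $d$ from $M$ consecutive observations is well understood. Log-periodogram regression was introduced by Geweke and Porter-Hudak (1983) and justified by Robinson (1995). Giraitis, Robinson and Samarov (1997) showed that the minimax rate is $M^{-\beta/(2\beta+1)}$. The same authors (2000) proved that a logarithmic loss is unavoidable when $\beta$ is unknown, and used the method of Lepski (1990) to lose no more than logarithms.

Reisen, Moulines, Soulier and Franco (2007) considered records, such as teletraffic traces, that are too long to be processed in one piece. They cut the record into epochs and regress the logarithm of the averaged periodogram. With a fixed number of epochs this improves the constant in the mean-square error and leaves the rate unchanged. They also show that the Fourier transforms of different epochs stay correlated however long the epochs are. Their estimator still reads every epoch. We ask how many epochs have to be read, and which ones. Since the epochs are dependent, a scattered selection carries information on time scales much longer than an epoch.

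Suppose that $g$ epochs of length $n$ may be read from a record of length $N$. Put $M=gn$, $\Lambda=\log M$, $d_+=\max(d,0)$, and define, for real $N,g>0$,
\begin{equation}\label{eq:rate}
L_{d,\beta}(N,g)=N^{\frac1{2\beta+1}}\wedge\Big\{(gn)^{\frac1{2\beta+1}}\vee(gn^{1-2d_+})^{\frac1{2\beta+1-2d_+}}\Big\},\qquad r_{d,\beta}=L_{d,\beta}^{-\beta}.
\end{equation}
We prove that the following rates are attained, uniformly for $d$ and $\beta$ in compact intervals and for a given $\mu$.
\begin{center}
\begin{tabular}{l|cc}
 & $\beta$ known & $\beta$ unknown\\\hline
epochs chosen sequentially & $r_{d,\beta}(N,g)$ & $r_{d,\beta}(N/\Lambda,g/\Lambda)$\\
epochs chosen in advance & $r_{d,\beta}(N,g/\Lambda)$ & $r_{d,\beta}(N/\Lambda,g/\Lambda^2)$
\end{tabular}
\end{center}
The first row is optimal whatever the relative sizes of $N$, $n$ and $g$. The second is optimal when $d$ is bounded below by a positive constant, the epochs are short and the record is long, in the sense of \eqref{eq:regime} below.

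For example, take $n=1$, $d=0.4$, $\beta=1/2$ and a long record. Choosing what to read improves the rate from $M^{-1/4}$ to $M^{-5/12}$. In general, if $d>0$, $\beta$ is known and $n\le N^{1/(2\beta+1)}$, the minimax rate for the \emph{whole} record is reached after reading a fraction of order $(n/N^{1/(2\beta+1)})^{2d}$ of it, and no fraction of smaller order suffices. If $d\le0$ or $g\le n^{2\beta}$, consecutive epochs already give the optimal rate.

Long-memory processes observed under a given random sampling scheme have been studied by Philippe and Viano (2010) and by Ould Haye, Philippe and Robet (2019). Rizk, Bozakov and Fidler (2012) discuss the balance between the intensity and the duration of sampling for traffic covariances. Sequential designs are used by Castro, Lugosi and Savalle (2014) to detect correlations, and by Yousefi et al.\ (2023) to discriminate between Gaussian models. To our knowledge, these works do not give minimax rates for $d$ over sampling designs.

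Several of our tools are borrowed. The two-point family in the lower bounds is that of Giraitis, Robinson and Samarov (1997); see also Soulier (2009). The passage to adaptive lower bounds follows Lepski (1990) and Brown and Low (1996). Our basic statistic is a subsampled wavelet variance (Abry and Veitch, 1998). The search over scales combines Lepski's comparisons with the backtracking used in noisy binary search (Feige et al., 1994). The main new ingredients are an information inequality for arbitrary sequential reading, a bound showing that a fixed design has to share its information among the scales, and a search that explores all scales and confirms its findings at the price of a single logarithm.

Section~\ref{sec:prop} states the information bounds and the properties of the subsampled statistic. Section~\ref{sec:est} gives the estimators and the main theorems. The remaining sections contain the proofs. The results concern rates, and we do not optimize constants or report simulations.

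\paragraph{Notations:} We fix $\mu>0$, $\Delta\in(0,1/2)$ and $0<\beta_0<\beta_1$, and put $\nu=(1-2\Delta)/4$. Unless stated otherwise, $|d|\le\Delta$ and $\beta\in[\beta_0,\beta_1]$. Positive constants $c,C$ depend only on these fixed quantities and on any others declared fixed. We write $\wedge$ and $\vee$ for minimum and maximum. For a sequence $u$, $\hat u(\omega)=\sum_tu_t\rme^{\rmi t\omega}$ and $\|u\|$ is the $\ell^2$ norm. For a finite set $A$, $D_A(\omega)=\sum_{t\in A}\rme^{\rmi t\omega}$, and $\Toe_A(\phi)$ is the matrix with entries $\int\phi(\omega)\rme^{\rmi(t-t')\omega}\rmd\omega$, $t,t'\in A$. We abbreviate $D_{\{1,\dots,n\}}$ to $D_n$. Frequency integrals are over $[-\pi,\pi]$, and $\preceq$ is the usual order on symmetric matrices.

\section{Some properties of a selection of epochs}\label{sec:prop}
The record is $X=(X_1,\dots,X_N)$, where $N$ is a multiple of $n$. The epochs are the sets $\{\ell n+1,\dots,(\ell+1)n\}$, $0\le\ell<N/n$. We assume that $3\le M=gn\le N$.

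\begin{defi}
Let $U$ be a random seed independent of $X$. A \emph{design} is a random set $S$, equal to a union of at most $g$ epochs, such that $\{S=A\}\in\sigma(U,X_A)$ for every set $A$. It is \emph{fixed} if $S$ is a function of $U$ alone. A \emph{procedure} is a design together with an estimator $\hat d$ that is a function of the observations $(U,S,X_S)$.
\end{defi}
This covers every algorithm that reads epochs one at a time and uses what it has seen to decide where to go next and when to stop.

The lower bounds compare the zero-mean Gaussian processes with spectral densities
\begin{equation}\label{eq:pair}
f_0(\omega)=|\omega|^{-2d},\qquad f_1(\omega)=f_0(\omega)\{1\wedge L|\omega|\}^{-2\varepsilon},\qquad L\ge1,\quad 0<2\varepsilon\le\nu .
\end{equation}
Their memory parameters are $d$ and $d+\varepsilon$. For a given design, let $K(d,L,\varepsilon)$ be the Kullback--Leibler divergence $\mathrm{KL}(P_{f_1}\|P_{f_0})$, where $P_f$ is the law of the observations for the zero-mean process with spectral density $f$.

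\begin{thm}\label{thm:seq}
\emph{(i)} Let $f,\tilde f$ be almost everywhere positive spectral densities such that $1/f$ and $q=(f-\tilde f)^2/\tilde f$ are integrable. For every design,
\[
\mathrm{KL}(P_f\|P_{\tilde f})\le\frac1{8\pi^2}\,\PE_f\iint\frac{q(\omega)}{f(\omega')}\,|D_S(\omega-\omega')|^2\,\rmd\omega\,\rmd\omega' .
\]
\emph{(ii)} For every design and $1\le L\le N$,
\[
K(d,L,\varepsilon)\le C\varepsilon^2\Big[\frac NL\wedge\Big\{\frac ML+g\Big(\frac nL\Big)^{1-2d_+}\Big\}\Big].
\]
\end{thm}
\begin{proof}See Section~\ref{sec:pf-seq}.\end{proof}

A fixed design cannot come close to this bound at many scales $L$ at once, nor for many values of $d$.

\begin{thm}\label{thm:fixed}
Fix $d_1\in(0,\Delta)$. For every fixed design and $d\in[d_1,\Delta]$ there are numbers $p_j(d)\ge0$, measurable in $d$, such that
\[
K(d,L,\varepsilon)\le\varepsilon^2g(n/L)^{1-2d}\,p_j(d)\qquad\text{for } L\ge4n,\ j=\lfloor\log_2L\rfloor ,
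\]
and the following hold.
\begin{itemize}
\item[\emph{(i)}] For every $d$, $\sum_jp_j(d)\le C$.
\item[\emph{(ii)}] If $H\ge4^{2\beta+1}$ and $j(d)=\lfloor\log_2(nH^{1/(2\beta+1-2d)})\rfloor$, then $\int_{d_1}^\Delta p_{j(d)}(d)\,\rmd d\le C/\log H$.
\end{itemize}
\end{thm}
\begin{proof}See Section~\ref{sec:pf-fixed}.\end{proof}

We now define the statistic used for estimation. Fix a nonzero real function $\psi\in C^\infty(\mathbb R)$, supported in $[0,1]$, with $\psi(1-x)=-\psi(x)$. For an integer $L\ge1$, the \emph{windows} of length $L$ are the intervals $(bL,(b+1)L]$. Put
\[
W_{b,L}=\sum_{t=1}^L\psi\Big(\frac{t-1/2}L\Big)X_{bL+t}.
\]
The weights sum to zero. If $\psi(x)$ is a symmetric taper times $\sin2\pi x$, the mean of $W_{b,L}^2$ over $b$ is, up to normalization, the sine part of an averaged tapered periodogram at frequency $2\pi/L$. Here $L$ may be much larger than $n$.

\begin{defi}\label{def:probe}
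Let $J_1,\dots,J_m\subset(0,N]$ be disjoint intervals of common length $T\ge8L$, and let $\bar X$ be the mean of the first $T_0$ observations. A \emph{probe} with scale $L$ and stride $s\ge1$ first draws $J$ uniformly from $J_1,\dots,J_m$. It then computes $\hat Q_L$ as follows.
\begin{itemize}
\item If $s=1$, $\hat Q_L$ is the mean $Q_L(J)$ of $W_{b,L}^2$ over the windows contained in $J$.
\item If $s\ge2$, $L$ must be a multiple of $ns$. In each stratum $(kns,(k+1)ns]$ contained in $J$, draw one of the $s$ epochs uniformly, independently across strata. For an epoch $\ell$ in window $b$, put
\[
Y_\ell=\sum_{t\in\text{epoch }\ell}\psi\Big(\frac{t-bL-1/2}L\Big)(X_t-\bar X).
\]
Let $W_b'$ be $s$ times the sum of $Y_\ell$ over the epochs drawn in window $b$, and obtain $W_b''$ from a second, independent draw. Then $\hat Q_L$ is the mean of $W_b'W_b''$ over the windows contained in $J$.
\end{itemize}
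The same draws give $\hat Q_{2L}$. The output $y$ of the probe is the projection onto $[-1/2,1/2]$ of $\frac12\{\log_2(\hat Q_{2L}/\hat Q_L)-1\}$. We set $y=0$ if $\hat Q_L\wedge\hat Q_{2L}\le0$.
\end{defi}
Once $\bar X$ is known, a probe with $s\ge2$ reads at most $2T/(ns)$ epochs. Which epochs it reads does not depend on $L$.

\begin{thm}\label{thm:probe}
Assume \eqref{eq:model} and put $G=T/L$. Suppose that $s=1$, or that $2\le s\le(L/n)^{2d}$ and $T_0\ge nG/2$. Then
\begin{equation}\label{eq:probe1}
\PE(y-d)^2\le C(L^{-2\beta}+G^{-1}).
\end{equation}
Moreover, for every $x\in[m,mG]$ and $p\ge1$, with probability at least $1-2\rme^{-x}-C_pG^{-p}$,
\begin{equation}\label{eq:probe2}
\PE\big[\,|y-d|\,\big|\,X\big]\le C\big\{L^{-\beta}+(x/mG)^{1/2}\big\},
\end{equation}
where $C$ does not depend on $p$.
\end{thm}
\begin{proof}See Section~\ref{sec:pf-probe}.\end{proof}

Given the record, probes with fresh random draws are independent. The conditional bound \eqref{eq:probe2} therefore allows a sequential analysis in spite of the long memory.

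\section{Estimation of the memory parameter under a reading budget}\label{sec:est}
We describe the four procedures together, for $M$ larger than a constant. For smaller $M$ they return $0$. Put $m=1$ if $\beta$ is known and $m=\lceil3\Lambda\rceil$ otherwise. Put
\[
h=\frac g{8m}\quad\text{(sequential design)},\qquad h=\frac{g}{8m}\cdot\frac{1-2\Delta}{2\Lambda}\quad\text{(fixed design)}.
\]

\paragraph{Pilot.} Read the first $\lceil g/2\rceil$ epochs, and let $T_0$ be their total length. Let $y_0$ be the output of the probe with the single interval $(0,T_0]$, scale $\lceil\sqrt M\rceil$ and stride $1$. Let $d^\circ$ be the largest multiple of $1/\Lambda$ not exceeding $\Delta\wedge(y_0-1/\Lambda)_+$.

\paragraph{Probes of a given size.} Put $T_1=T_0/m$, and $T_s=(N/m)\wedge hns$ for $s=2,4,8,\dots$. From now on a probe with stride $s$ uses the intervals $J_i=((i-1)T_s,iT_s]$, $1\le i\le m$. For $G\ge8$, call the pair $(L,s)$ \emph{admissible} if $GL\le T_s$ and either
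\[
s=1,\qquad\text{or}\qquad s\text{ and }L/n\text{ are powers of two and }2\le s\le(L/n)^{2d^\circ}.
\]
The \emph{probe of size $G$} uses the admissible pair with the largest $L$, and the smallest $s$ in case of ties. If there is no admissible pair, it returns $0$ and reads nothing.

\paragraph{Known $\beta$.} Put $L_*=L_{d^\circ,\beta}(N/m,h)$ and $G_*=L_*^{2\beta}/4$. The estimator $\hat d$ is the output of one probe of size $G_*$.

\paragraph{Unknown $\beta$.} Put $\varepsilon_k=2^{-k}M^{-\beta_0/(8\beta_0+4)}$ and $G_k=(A/\varepsilon_k)^2$, where $A$ is a constant specified in Section~\ref{sec:pf-upper}. For $k\ge1$, a probe \emph{at level $k$} is a probe of size $G_k$ with fresh random draws. At any moment, $y_k$ denotes a median of all the outputs obtained so far at level $k$. The \emph{frontier} is the largest $k\ge0$ such that $y_0,\dots,y_k$ are defined and
\[
|y_j-y_{j-1}|\le3\varepsilon_j,\qquad1\le j\le k .
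\]
The following step is performed $m$ times: if the frontier is $k$, make one probe at level $k+1$ and, if $k\ge1$, one at level $k$. The estimator $\hat d$ is the value of $y_k$ at the first moment when the frontier $k$ reaches its maximum over the run.

\paragraph{Budget.} At most $2m$ probes follow the pilot. Those with $s=1$ use only the pilot's data, and each of the others reads at most $2h$ epochs. The sequential procedures thus read at most $\lfloor g/2\rfloor$ further epochs. An admissible pair with $s\ge2$ satisfies $L/n\le hs\le M(L/n)^{2\Delta}$, so $s\le M^{1/(1-2\Delta)}$. At most $2\Lambda/(1-2\Delta)$ strides $s\ge2$ can therefore occur. The fixed designs draw and read in advance the epochs of $2m$ probes for each such stride. This also costs at most $\lfloor g/2\rfloor$ epochs.

\medskip
For a given procedure, let $\Risk(d,\beta)$ be the supremum of $\PE(\hat d-d)^2$ over all Gaussian processes satisfying \eqref{eq:model}.

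\begin{thm}\label{thm:upper}
For all $N,n,g$, all $|d|\le\Delta$ and all $\beta\in[\beta_0,\beta_1]$, the procedures above satisfy:
\begin{itemize}
\item[\emph{(a)}] sequential design, $\beta$ known: $\Risk(d,\beta)\le C\,r^2_{d,\beta}(N,g)$;
\item[\emph{(b)}] sequential design, $\beta$ unknown: $\Risk(d,\beta)\le C\,r^2_{d,\beta}(N/\Lambda,g/\Lambda)$;
\item[\emph{(c)}] fixed design, $\beta$ known: $\Risk(d,\beta)\le C\,r^2_{d,\beta}(N,g/\Lambda)$;
\item[\emph{(d)}] fixed design, $\beta$ unknown: $\Risk(d,\beta)\le C\,r^2_{d,\beta}(N/\Lambda,g/\Lambda^2)$.
\end{itemize}
\end{thm}
\begin{proof}See Section~\ref{sec:pf-upper}.\end{proof}

\begin{thm}\label{thm:lower}
Let $M$ be larger than a constant, let $I\subset[-\Delta,\Delta]$ be any closed interval of length $1/\Lambda$, and fix $\beta\in[\beta_0,\beta_1]$. Every procedure satisfies
\begin{itemize}
\item[\emph{(a)}] $\sup_{d\in I}\Risk(d,\beta)/r^2_{d,\beta}(N,g)\ge c$;
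\item[\emph{(b)}] $\sup_{d\in I,\,b\in\{\beta,\beta'\}}\Risk(d,b)/r^2_{d,b}(N/\Lambda,g/\Lambda)\ge c$, for any fixed $\beta'\in(\beta,\beta_1]$.
\end{itemize}
Fix also $0<d_1<d_2\le\Delta$ and $0\le\alpha<1/(2\beta_1+1)$, and assume that
\begin{equation}\label{eq:regime}
n\le M^\alpha,\qquad N\ge M^{1/(1-2\Delta)}.
\end{equation}
Then every procedure with a fixed design satisfies
\begin{itemize}
\item[\emph{(c)}] $\sup_{d\in[d_1,d_2]}\Risk(d,\beta)/r^2_{d,\beta}(N,g/\Lambda)\ge c$;
\item[\emph{(d)}] $\sup_{d\in I,\,b\in[\beta_0,\beta_1]}\Risk(d,b)/r^2_{d,b}(N/\Lambda,g/\Lambda^2)\ge c$, provided that $I\subset[d_1,d_2]$.
\end{itemize}
\end{thm}
\begin{proof}See Section~\ref{sec:pf-lower}.\end{proof}

The procedure in Theorem~\ref{thm:lower} may depend on $I$. By (d), when $\beta$ is unknown a fixed design is worse than a sequential one even if $d$ is given in advance to within $1/\Lambda$. A fixed design pays one logarithm to cover all the scales and another to make each comparison reliable. The sequential search repeats a comparison only where it finds a disagreement.

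\section{Proof of Theorem \ref{thm:seq}}\label{sec:pf-seq}
We shall often use $|D_L(\omega)|\le CL(1+L|\omega|)^{-1}$ on $[-\pi,\pi]$, together with
\begin{equation}\label{eq:period}
\int|\hat u(L\omega)|^2(1+L|\omega|)^{-p}\,\rmd\omega\le C_pL^{-1}\|u\|^2,\qquad p>1 .
\end{equation}
To see \eqref{eq:period}, substitute $x=L\omega$ and apply Parseval's identity on each period. We also use the convexity inequality
\begin{equation}\label{eq:convex}
x^{2\varepsilon}-1\le(2\varepsilon/b)(x^b-1),\qquad x\ge1,\quad 0<2\varepsilon\le b .
\end{equation}
With $b=\nu$ it gives, for the pair \eqref{eq:pair},
\begin{equation}\label{eq:diff}
0\le f_1(\omega)-f_0(\omega)\le C\varepsilon(L|\omega|)^{-\nu}|\omega|^{-2d}\,\one\{|\omega|\le1/L\}.
\end{equation}

\emph{Proof of} (i). Let $\Gamma$ and $\tilde\Gamma$ be the covariance matrices of $X$ under $f$ and $\tilde f$, and let $\Gamma_S,\tilde\Gamma_S$ be their principal submatrices. Expectations are under $f$. The event $\{S=A\}$ belongs to $\sigma(U,X_A)$. On this event, therefore, the likelihood ratio of the observations is that of $X_A$, and the conditional law of $X$ given the observations is its conditional law given $X_A$. The first fact gives
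\[
2\,\mathrm{KL}(P_f\|P_{\tilde f})=\PE\big[\log\det(\Gamma_S^{-1}\tilde\Gamma_S)+X_S^\top\tilde\Gamma_S^{-1}X_S-X_S^\top\Gamma_S^{-1}X_S\big].
\]
By the second, $X$ has conditional mean $Z=\Gamma_{\cdot S}\Gamma_S^{-1}X_S$ and conditional covariance $\Gamma-\Gamma_{\cdot S}\Gamma_S^{-1}\Gamma_{S\cdot}$. The law of total covariance yields
\begin{equation}\label{eq:total}
\PE[ZZ^\top]=\PE[\Gamma_{\cdot S}\Gamma_S^{-1}\Gamma_{S\cdot}].
\end{equation}
We have $X_S^\top\Gamma_S^{-1}X_S=Z^\top\Gamma^{-1}Z$. Since $Z_S=X_S$, we also have
\[
X_S^\top\tilde\Gamma_S^{-1}X_S=\min\{z^\top\tilde\Gamma^{-1}z:\ z_S=X_S\}\le Z^\top\tilde\Gamma^{-1}Z .
\]
The matrices $\Gamma^{-1}$ and $\tilde\Gamma^{-1}$ are not random, so \eqref{eq:total} applies to these quadratic forms. Using also $\log\det(\Gamma_S^{-1}\tilde\Gamma_S)\le\tr\{\Gamma_S^{-1}(\tilde\Gamma-\Gamma)_S\}$, we obtain
\[
2\,\mathrm{KL}(P_f\|P_{\tilde f})\le\PE\,\tr\big[\Gamma_S^{-1}(\tilde\Gamma-2\Gamma+\Gamma\tilde\Gamma^{-1}\Gamma)_S\big]
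=\PE\,\tr\big[\Gamma_S^{-1}\{(\Gamma-\tilde\Gamma)\tilde\Gamma^{-1}(\Gamma-\tilde\Gamma)\}_S\big].
\]
For even functions $\phi$ and $\chi>0$, the Cauchy--Schwarz inequality gives
\[
\{u^\top\Toe_A(\phi)v\}^2\le\{u^\top\Toe_A(\phi^2/\chi)u\}\{v^\top\Toe_A(\chi)v\}.
\]
Optimizing over $v$ shows that $\Toe_A(\phi)\Toe_A(\chi)^{-1}\Toe_A(\phi)\preceq\Toe_A(\phi^2/\chi)$. Apply this with $(\phi,\chi)=(f-\tilde f,\tilde f)$ on $\{1,\dots,N\}$, and with $(\phi,\chi)=(1,f)$ on $S$. The last trace is then at most $(2\pi)^{-2}\tr\{\Toe_S(1/f)\Toe_S(q)\}$, and $\tr\{\Toe_S(1/f)\Toe_S(q)\}$ is the double integral in (i).

\emph{Proof of} (ii). Take $f=f_1$ and $\tilde f=f_0$. Then $1/f\le|\omega|^{2d}$ and, by \eqref{eq:diff},
\[
q(\omega)\le C\varepsilon^2(L|\omega|)^{-2\nu}|\omega|^{-2d}\,\one\{|\omega|\le1/L\}.
\]
Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. We claim that, for $|x|\le\pi$,
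\[
\int q(\omega)\langle\omega-x\rangle^{2d}\,\rmd\omega\le C\varepsilon^2\big(L^{-1}+L^{2d_+-1}|x|^{2d_+}\big).
\]
Note that $2\nu+2|d|\le\frac12+\Delta<1$. For $d\ge0$ the claim follows from $\langle\omega-x\rangle^{2d}\le|\omega|^{2d}+|x|^{2d}$. For $d<0$ the integrand is at most $C\varepsilon^2\{(L|\omega|)^{-2\nu-2|d|}+(L\langle\omega-x\rangle)^{-2\nu-2|d|}\}$, and its integral over $|\omega|\le1/L$ is at most $C\varepsilon^2/L$.

Next, $\int|D_S|^2\le2\pi M$. Also $D_S(x)=D_n(x)\hat u(nx)$, where $u$ is the indicator of the selected epochs. Hence \eqref{eq:period} gives
\[
\int|x|^{2d_+}|D_S(x)|^2\rmd x\le Cn^{2-2d_+}\int|\hat u(nx)|^2(1+n|x|)^{2\Delta-2}\rmd x\le Cgn^{1-2d_+}.
\]
By (i), $K\le C\varepsilon^2\{M/L+g(n/L)^{1-2d_+}\}$. Finally, $K$ is at most the divergence for the whole record. The bound just proved, applied to one epoch of length $N\ge L$, shows that this is at most $C\varepsilon^2N/L$. \qed

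\section{Proof of Theorem \ref{thm:fixed}}\label{sec:pf-fixed}
We compare the process with a model on the dyadic tree. The \emph{cells} of level $i\ge0$ are the intervals $(b2^i,(b+1)2^i]$. Let $\Pi_i$ be the orthogonal projection of $\ell^2(\mathbb Z)$ that averages over these cells.

\begin{lem}\label{lem:haar}
For every finitely supported real sequence $u$, $d\in[d_1,\Delta]$ and $k\ge0$,
\[
\sum_{i\ge0}2^{2di}\|\Pi_iu\|^2\le C\int|\hat u|^2f_0,\qquad
\int_{|\omega|\le2^{-k}}|\hat u|^2\le C\sum_{i=0}^k2^{3(i-k)/2}\|\Pi_iu\|^2 .
\]
\end{lem}
\begin{proof}
Let $\theta=\frac12+\Delta$, so that $2\Delta<\theta<1$. A unit vector in the range of $\Pi_i$ has Fourier transform $2^{-i/2}D_{2^i}(\omega)\hat v(2^i\omega)$ with $\|v\|=1$. Take its inner product with $u$, and apply the Cauchy--Schwarz inequality and \eqref{eq:period} with $p=2-\theta$. This gives $\|\Pi_iu\|^2\le C\int|\hat u(\omega)|^2(1+2^i|\omega|)^{-\theta}\rmd\omega$. The first bound follows from $\sum_i2^{2di}(1+2^i|\omega|)^{-\theta}\le C|\omega|^{-2d}$.

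For the second, write $u=\Pi_ku+\sum_{i<k}(\Pi_i-\Pi_{i+1})u$. The $i$-th term of the sum has norm at most $\|\Pi_iu\|$ and sums to zero on each cell of level $i+1$. It is thus the first difference of a sequence of norm at most $2^{i+1}\|\Pi_iu\|$. Since $|1-\rme^{\rmi\omega}|\le|\omega|$, the $L^2$ norm of $\hat u$ on $|\omega|\le2^{-k}$ is at most $C\sum_{i\le k}2^{i-k}\|\Pi_iu\|$. Conclude by the Cauchy--Schwarz inequality.
\end{proof}

\emph{Reduction to the tree.} Condition on $U$, so that $S$ is deterministic, and let $K_S$ be the conditional divergence. Then $K=\PE K_S$. All matrices are now indexed by $S$. For $\Sigma\succ0$, let $\|B\|_\Sigma$ be the Frobenius norm of $\Sigma^{-1/2}B\Sigma^{-1/2}$. For $B\succeq0$ it is nondecreasing in $B$. It is also nonincreasing in $\Sigma$, because it equals the Frobenius norm of $B^{1/2}\Sigma^{-1}B^{1/2}$. Since $f_1\ge f_0$ and $x-\log(1+x)\le x^2/2$ for $x\ge0$,
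\[
K_S\le\tfrac14\|\Toe_S(f_1-f_0)\|^2_{\Toe_S(f_0)} .
\]
For a cell $w$, let $\one_w$ be the indicator of $w\cap S$. Put
\[
v_i=2^{-(1-2d)i},\qquad B_i=2^{2di}(\Pi_i)_S=v_i\sum_{w\text{ of level }i}\one_w\one_w^\top,\qquad\Sigma_i=B_0+\dots+B_i .
\]
The matrix $B_0$ is the identity. By Lemma~\ref{lem:haar}, $\Toe_S(f_0)\succeq c\Sigma_i$ for all $i$. By \eqref{eq:diff},
\[
f_1(\omega)-f_0(\omega)\le C\varepsilon\sum_{k\ge j}2^{\nu(k-j)+2dk}\,\one\{|\omega|\le2^{-k}\}.
\]
Apply the second bound of the lemma and sum the geometric series over $k\ge i\vee j$:
\[
\Toe_S(f_1-f_0)\preceq C\varepsilon\Big\{\sum_{i\le j}2^{(3/2-2d)(i-j)}B_i+\sum_{i>j}2^{\nu(i-j)}B_i\Big\}.
\]
Put $z_i=v_i^{-1}\|B_i\|^2_{\Sigma_i}$. The triangle inequality and $\frac12-d\ge2\nu$ give
\begin{equation}\label{eq:KS}
K_S^{1/2}\le C\varepsilon L^{d-1/2}\Big\{\sum_{i\le j}2^{(1-d)(i-j)}z_i^{1/2}+\sum_{i>j}2^{-\nu(i-j)}z_i^{1/2}\Big\}.
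\end{equation}

\emph{A telescoping bound.} The matrix $\Sigma_i$ is block diagonal with respect to the cells of level $i$. For such a cell put $c_w=\one_w^\top\Sigma_i^{-1}\one_w$, so that $z_i=v_i\sum_wc_w^2$. For $i\ge1$, let $c_w'$ be the sum of the values of $c$ at the two children of $w$. The Sherman--Morrison formula gives the familiar recursion for conductances on a tree:
\begin{equation}\label{eq:recursion}
c_w=\frac{c_w'}{1+v_ic_w'},\qquad\text{so that}\qquad c_w\le c_w'\wedge v_i^{-1},\qquad v_ic_w^2\le c_w'-c_w .
\end{equation}
The bound $c_w\le v_i^{-1}$ also holds for $i=0$.

Let $i_0=\lceil\log_2n\rceil$. For $i\le i_0$, at most $5M2^{-i}$ cells of level $i$ meet $S$, so $z_i\le5M2^{-2di}$. The terms $i\le i_0$ in the braces of \eqref{eq:KS} therefore sum to at most $C(n/L)^{1-d}(gn^{1-2d})^{1/2}$. Apply the Cauchy--Schwarz inequality to the other terms. The bound on $K$ in the theorem then holds with
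\[
p_j(d)=C\Big\{n2^{-j}+\frac1{gn^{1-2d}}\,\PE\sum_{i>i_0}2^{-\nu|i-j|}z_i\Big\}\quad\text{for }j\ge i_0,
\]
and $p_j(d)=0$ for $j<i_0$. Let $\mathcal O$ be the set of cells of level $i_0$ that meet $S$. It has at most $2g$ elements. The last inequality in \eqref{eq:recursion} telescopes over the levels:
\[
\sum_{i>i_0}z_i\le\sum_{w\in\mathcal O}c_w\le\frac{2g}{v_{i_0}}\le4gn^{1-2d}.
\]
This proves (i).

\emph{Proof of} (ii). For $o\in\mathcal O$ and $i>i_0$, let $w$ be the cell of level $i$ containing $o$, and let $k_i(o)$ be the number of elements of $\mathcal O$ in $w$. Put $x_i(o)=k_i(o)v_i/v_{i_0}$. By \eqref{eq:recursion}, $v_ic_w\le1\wedge x_i(o)$. Sharing the term $v_ic_w^2$ among the $k_i(o)$ elements of $\mathcal O$ in $w$, we get
\begin{equation}\label{eq:zi}
z_i\le v_{i_0}^{-1}\sum_{o\in\mathcal O}\{x_i(o)\wedge x_i(o)^{-1}\}\le2n^{1-2d}\sum_{o\in\mathcal O}\rme^{-|\log x_i(o)|}.
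\end{equation}
Fix $o$ and $l\in\mathbb Z$, and take $i=j(d)+l$, for those $d$ for which $i>i_0$. Then
\[
\log x_i(o)=\phi(d)+O(1+|l|),\qquad\phi(d)=\log k_{j(d)+l}(o)-\frac{1-2d}{2\beta+1-2d}\log H .
\]
The first term of $\phi$ is nondecreasing in $d$, because $j(d)$ is nondecreasing, the cells are nested and $S$ does not depend on $d$. The second term, with its sign, has derivative at least $c\log H$. So $\{d:|\phi(d)|\le t\}$ has measure at most $Ct/\log H$ for every $t>0$, and
\[
\int\rme^{-|\log x_{j(d)+l}(o)|}\,\rmd d\le C(1+|l|)/\log H .
\]
Sum over $o$, and over $l$ with weights $2^{-\nu|l|}$, and use \eqref{eq:zi}. Since also $n2^{-j(d)}\le2H^{-1/(2\beta+1)}\le C/\log H$, (ii) follows. \qed

\section{Proof of Theorem \ref{thm:probe}}\label{sec:pf-probe}
The output $y$ is invariant under changes of location and scale, so we take $\PE X_t=0$ and $f_\star(0)=1$. Then $f(\omega)\le C|\omega|^{-2d}$. Put $\hat\psi(x)=\int_0^1\psi(t)\rme^{\rmi tx}\rmd t$ and
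\[
V_L=L^{1+2d}\int_{\mathbb R}|\hat\psi(x)|^2|x|^{-2d}\,\rmd x .
\]
The integral lies between two positive constants. We begin with two lemmas.

\begin{lem}\label{lem:cov}
\emph{(i)} $|\PE W_{b,L}^2/V_L-1|\le CL^{-\beta}$, and the covariance matrix of $(W_{b,L})_b$ has operator norm at most $CV_L$.

\emph{(ii)} If $d\ge0$ and $u$ has at most $k$ nonzero entries, then $\Var(\sum_tu_tX_t)\le Ck^{2d}\|u\|^2$.
\end{lem}
\begin{proof}
(i) By Poisson summation,
\[
\Psi(\omega):=\sum_t\psi\Big(\frac{t-1/2}L\Big)\rme^{\rmi(t-1/2)\omega}=L\sum_{k\in\mathbb Z}(-1)^k\hat\psi(L(\omega+2\pi k)).
\]
As $\hat\psi$ decreases rapidly, $\Psi(\omega)=L\hat\psi(L\omega)+O(L^{-p})$ uniformly on $[-\pi,\pi]$, for every $p$. Inserting this and \eqref{eq:model} in $\PE W_{b,L}^2=\int|\Psi|^2f$ gives the first claim. We also have $|\Psi(\omega)|\le CL(1+L|\omega|)^{-2}$, and $|\Psi(\omega)|\le CL^2|\omega|$ because $\Psi(0)=0$. Hence $|\Psi|^2f\le CL^{2+2d}(1+L|\omega|)^{-3}$. Now apply \eqref{eq:period} to $\Var(\sum_bu_bW_{b,L})=\int|\hat u(L\omega)|^2|\Psi(\omega)|^2f(\omega)\rmd\omega$.

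(ii) Use $|\hat u|^2\le k\|u\|^2$ on $|\omega|\le1/k$, and $f\le Ck^{2d}$ elsewhere.
\end{proof}

\begin{lem}\label{lem:quartic}
Let $Z_1,\dots,Z_k$ be centered and jointly Gaussian, with variances at most $1$ and a covariance matrix of operator norm at most $k^{2\Delta}$. Then $\PP(k^{-1}\sum_iZ_i^4>4)\le C_pk^{-p}$ for every $p\ge1$.
\end{lem}
\begin{proof}
The average $F=k^{-1}\sum_iZ_i^4$ has mean at most $3$. Since $\Cov(Z_i^4,Z_j^4)\le96\,\Cov(Z_i,Z_j)^2$, its variance is at most $96k^{2\Delta-1}$. Gaussian hypercontractivity for polynomials of degree four gives $\|F-\PE F\|_{L^q}\le(q-1)^2\|F-\PE F\|_{L^2}$ for $q\ge2$ (Janson, 1997, Chapter~5). Apply Markov's inequality with $q$ large.
\end{proof}

Since $V_{2L}/V_L=2^{1+2d}$, we have
\begin{equation}\label{eq:ratio}
|y-d|\le C\big(|\hat Q_L/V_L-1|+|\hat Q_{2L}/V_{2L}-1|\big).
\end{equation}
Indeed, the logarithm is Lipschitz on $[1/2,3/2]$, and if either ratio lies outside this interval we use $|y-d|\le1$. We treat the scale $L$; the scale $2L$ is identical. At either scale, each $J_i$ contains between $G/4$ and $G$ windows. Split $\hat Q_L-V_L$ into three parts: the bias $\PE W_{b,L}^2-V_L$, the fluctuation $Q_L(J)-\PE W_{b,L}^2$, and the sampling error $\hat Q_L-Q_L(J)$. The bias is bounded by Lemma~\ref{lem:cov}.

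\emph{Fluctuation.} Put $\xi_i=\{Q_L(J_i)-\PE W^2_{b,L}\}/V_L$. Lemma~\ref{lem:cov}(i) gives $\PE\xi_i^2\le C/G$. It also shows that, for any choice of signs, $\sum_i\pm\xi_i$ is distributed as $\sum_k\lambda_k(Z_k^2-1)$, with independent standard Gaussian $Z_k$, at most $mG$ terms, and $|\lambda_k|\le C/G$. By Bernstein's inequality, this sum exceeds $C\{(mx/G)^{1/2}+x/G\}$ with probability at most $\rme^{-2x}$. Take a union over the $2^m$ choices of signs. For $m\le x\le mG$, with probability at least $1-\rme^{-x}$,
\[
m^{-1}\sum_i|\xi_i|\le C(x/mG)^{1/2}.
\]

\emph{Sampling error.} This vanishes if $s=1$. Otherwise $d>0$. Put $R=L/n$. Given $X$ and $J$, the variables $W_b',W_b''$ are all independent. Both $W_b'$ and $W_b''$ have mean $\sum_{\ell\in b}Y_\ell=W_{b,L}$ and variance $\tau_b\le s\sum_{\ell\in b}Y_\ell^2$. Their product thus has mean $W_{b,L}^2$ and variance $2W_{b,L}^2\tau_b+\tau_b^2\le W_{b,L}^4+2\tau_b^2$. Since $s\le R^{2d}$,
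\[
\frac{\tau_b^2}{L^{2+4d}}\le\frac{s^2R}{R^{2+4d}}\sum_{\ell\in b}\frac{Y_\ell^4}{n^{2+4d}}\le\frac1R\sum_{\ell\in b}\frac{Y_\ell^4}{n^{2+4d}} .
\]
Write $Y_\ell=Y_\ell^0+O(n)\bar X$, where $Y_\ell^0$ is defined without subtracting $\bar X$. Averaging over $J$ gives
\[
\PE\big[\{\hat Q_L-Q_L(J)\}^2\,\big|\,X\big]\le CV_L^2G^{-1}\big\{F_1+F_2+(n^{1/2-d}\bar X)^4\big\}.
\]
Here $F_1$ is the average of $W_{b,L}^4/L^{2+4d}$ over the windows contained in the $J_i$, and $F_2$ is the average of $(Y_\ell^0)^4/n^{2+4d}$ over the epochs of these windows.

By Lemma~\ref{lem:cov}(ii), the variables $Y_\ell^0/n^{1/2+d}$ have bounded variances, and any $k$ of them have a covariance matrix of norm at most $Ck^{2d}$. Also $\Var(n^{1/2-d}\bar X)\le C(T_0/n)^{2d-1}\le CG^{2\Delta-1}$. The quantity in braces therefore has bounded expectation. By Lemma~\ref{lem:quartic}, applied after division by a constant, and by the Gaussian tail bound for $\bar X$, it is at most $C$ outside an event of probability $C_pG^{-p}$.

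Combining the three parts in \eqref{eq:ratio} proves \eqref{eq:probe1} and \eqref{eq:probe2}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}
Each of the four squared rates is at least $1/M$, and $|\hat d-d|\le1$. We may therefore assume that $M$ is large and disregard events of probability $O(1/M)$. In each case the rate is of the order of $r_{d,\beta}(N/m,h)$.

\emph{The pilot.} Here $G\ge\sqrt M/4$ and $y_0$ is a function of $X$. Apply \eqref{eq:probe2} with one interval and $x=\sqrt G$. Outside an event of probability $O(1/M)$,
\[
|y_0-d|\le C(M^{-\beta_0/2}+M^{-1/8})\le\varepsilon_0\le1/\Lambda .
\]
In that case
\begin{equation}\label{eq:pilot}
d_+-3/\Lambda\le d^\circ\le d_+,
\end{equation}
which leaves at most four possible values of $d^\circ$. Whether or not $\beta$ is known, define $L_*=L_{d^\circ,\beta}(N/m,h)$ and $G_*=L_*^{2\beta}/4$. Then
\begin{equation}\label{eq:Gstar}
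c(M/\Lambda^2)^{2\beta_0/(2\beta_0+1)}\le G_*\le M,\qquad G_*^{-1}\le C\,r^2_{d,\beta}(N/m,h).
\end{equation}
The last inequality follows from \eqref{eq:pilot}, because $\log L_{d,\beta}(N/m,h)$ is Lipschitz in $d_+$ with constant $C\Lambda$.

\emph{The scale of a probe.} Fix a value of $d^\circ$ satisfying \eqref{eq:pilot}, and let $8\le G\le G_*$. We claim that the probe of size $G$ has $L\ge L_*/2$. By \eqref{eq:rate},
\[
L_*^{2\beta+1}\le N/m,\qquad L_*^{2\beta+1}\le hn\,(1\vee L_*/n)^{2d^\circ}.
\]
Let $R$ be the largest power of two not exceeding $1\vee L_*/n$, and let $s$ be the largest power of two not exceeding $R^{2d^\circ}$. Then $L_*^{2\beta+1}\le4hns$, so $GL_*\le(N/m)\wedge hns$. If $s\ge2$, the pair $(Rn,s)$ is admissible. If $s=1$, the pair $(\lfloor L_*\rfloor,1)$ is admissible, since $hn\le T_1$. This proves the claim. It follows that $L^{-\beta}\le CG^{-1/2}$.

Every admissible pair with $s\ge2$ satisfies $s\le(L/n)^{2d}$ by \eqref{eq:pilot}, and $T_s/L\le h\le2T_0/n$. Theorem~\ref{thm:probe} therefore applies, with $T_s/L\ge G$ in place of $G$.

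\emph{Known $\beta$.} For each of the at most four values of $d^\circ$, regarded as deterministic, \eqref{eq:probe1} bounds the mean-square error of the probe by $C/G_*$. Sum over these values and use \eqref{eq:Gstar}. This proves (a) and (c).

\emph{Unknown $\beta$.} With $x=m$, \eqref{eq:probe2} gives $\PE[|y-d|\mid X]\le C_1G^{-1/2}$ for a probe of size $G\le G_*$, outside an event of probability $2\rme^{-m}+C_pG^{-p}$. The constant $C_1\ge1$ does not depend on $A$. We take $A=2^{10}C_1$.

Let $k_*$ be the largest $k$ with $G_k\le G_*$. By \eqref{eq:Gstar}, $0\le k_*\le\Lambda$ for large $M$, and $\varepsilon_{k_*}^2\le C/G_*$. All $G_k$ exceed a fixed positive power of $M$. Take $p$ large and apply a union bound over the values of $d^\circ$ and over $k\le k_*$. We obtain an event in $\sigma(X)$, of probability $1-O(1/M)$, on which $|y_0-d|\le\varepsilon_0$ and a probe at any level $1\le k\le k_*$ satisfies
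\[
\PP(|y-d|>\varepsilon_k\mid X)\le2^{-10}.
\]
Condition on a record in this event. Each probe uses fresh draws, so the run has the same law as if the outputs were taken in order from independent infinite i.i.d.\ sequences, one for each level. This is true for the fixed design as well.

Call a value at level $k$ \emph{wrong} if it differs from $d$ by more than $\varepsilon_k$. For $1\le k\le k_*$, let $E_k$ be the number of integers $i\ge1$ for which the median of the first $i$ outputs at level $k$ is wrong. Put $E_0=0$. A wrong median requires at least $i/2$ wrong outputs, which has probability at most $2^i2^{-5i}=16^{-i}$. The $E_k$ are therefore independent and satisfy
\[
\PP(E_k\ge j)\le\sum_{i\ge j}16^{-i}\le15^{-j}\quad(j\ge1),\qquad\PE\,\rme^{E_k}\le2 .
\]

Consider a step that starts with frontier $k<k_*$. Either level $k+1$ has never been probed, or $|y_{k+1}-y_k|>3\varepsilon_{k+1}=\varepsilon_k+\varepsilon_{k+1}$. In the second case one of the two medians is wrong, and the step increases the number of outputs at its level. So there are at most $k_*+\sum_{k\le k_*}E_k$ such steps. By Markov's inequality,
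\[
\PP\Big(k_*+\sum_{k\le k_*}E_k\ge m\Big)\le2^{k_*}\rme^{k_*-m}\le1/M .
\]
Outside this event, the maximal frontier is at least $k_*$.

Let $k_0$ be the largest $k\le k_*$ with $E_k=0$. At the moment that defines $\hat d$, the median $y_{k_0}$ is defined and is not wrong. The definition of the frontier then gives
\[
|\hat d-d|\le\varepsilon_{k_0}+3\sum_{j>k_0}\varepsilon_j=4\varepsilon_{k_0}.
\]
By independence, $\PP(k_*-k_0\ge j)\le15^{-j}$. Hence $\PE\varepsilon_{k_0}^2\le\varepsilon_{k_*}^2\sum_{j\ge0}(4/15)^j\le C/G_*$. Together with \eqref{eq:Gstar}, this proves (b) and (d). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}
In \eqref{eq:pair} take $\varepsilon=aL^{-\beta}$, where $a$ is a small constant with $2a\le\nu\wedge\beta_0\wedge\mu\beta_0$. The density $f_0$ satisfies \eqref{eq:model} for every smoothness $b$. The density $f_1$ has memory parameter $d+\varepsilon$ and $f_\star(\omega)/f_\star(0)=(1\vee L|\omega|)^{2\varepsilon}$. By \eqref{eq:convex} with $b=\beta$, it satisfies \eqref{eq:model} with smoothness $\beta$.

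Let $\mathcal E=\{\hat d>d+\varepsilon/2\}$ and $K=K(d,L,\varepsilon)$. The data-processing inequality gives $K\ge P_{f_1}(\mathcal E)\log\{1/P_{f_0}(\mathcal E)\}-\log2$. So either $P_{f_1}(\mathcal E)\le1/2$ or $P_{f_0}(\mathcal E)\ge\rme^{-2K}/4$. For every $b$ it follows that
\begin{equation}\label{eq:twopoint}
\Risk(d+\varepsilon,\beta)\vee\rme^{2K}\Risk(d,b)\ge\varepsilon^2/16 .
\end{equation}

We need two properties of the rates in the theorem. First, they are nonincreasing in $d$. Indeed, the braces in \eqref{eq:rate} equal $n\{H^{1/(2\beta+1)}\vee H^{1/(2\beta+1-2d_+)}\}$ with $H=gn^{-2\beta}$. Second, if $b-\beta$ is at least a fixed positive number, then for some $\gamma>0$ and all large $M$,
\begin{equation}\label{eq:gap}
r_{d,b}\le M^{-\gamma}\,r_{d,\beta}.
\end{equation}
This holds because each of the three bases in \eqref{eq:rate} is at least $M^{1-2\Delta}/\Lambda^2$, while $\beta/(2\beta+1)$ and $\beta/(2\beta+1-2d_+)$ have derivatives in $\beta$ bounded below.

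In each case we take $L=L_{d,\beta}$, evaluated at the arguments appearing in the statement. Then $\varepsilon=ar_{d,\beta}\le1/\Lambda$ for large $M$. By \eqref{eq:twopoint} with $b=\beta$, parts (a) and (c) follow once $K\le C$. By \eqref{eq:twopoint} and \eqref{eq:gap}, parts (b) and (d) follow once $K\le Ca^2\Lambda$, on choosing $a$ so that $Ca^2\le\gamma$.

\emph{Parts} (a) \emph{and} (b). Let $d$ be the left endpoint of $I$, and let $L=L_{d,\beta}(N/x,g/x)$, with $x=1$ for (a) and $x=\Lambda$ for (b). Either $L^{2\beta+1}=N/x$, or both $L^{2\beta+1}\ge M/x$ and $L^{2\beta+1-2d_+}\ge gn^{1-2d_+}/x$. In both cases Theorem~\ref{thm:seq}(ii) gives $K\le Ca^2x$. For (b) we take $b=\beta'$.

\emph{Parts} (c) \emph{and} (d). Let $x=\Lambda$ for (c) and $x=\Lambda^2$ for (d), and put $H=gn^{-2\beta}/x$. By \eqref{eq:regime}, $H\ge M^c$ for large $M$. Also
\[
(gn^{1-2d}/x)^{(2\beta+1)/(2\beta+1-2d)}\le(M/x)^{1/(1-2\Delta)}\le N/x ,
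\]
so the first term in \eqref{eq:rate} is inactive. Therefore
\[
L=nH^{1/(2\beta+1-2d)}=(gn^{1-2d}/x)^{1/(2\beta+1-2d)},
\]
and Theorem~\ref{thm:fixed} gives $K\le a^2x\,p_j(d)$ with $j=\lfloor\log_2L\rfloor$.

For (c), Theorem~\ref{thm:fixed}(ii) provides $d\in[d_1,(d_1+d_2)/2]$ with $p_{j(d)}(d)\le C/\Lambda$. For this $d$ we have $K\le Ca^2$, and $d+\varepsilon\le d_2$ for large $M$.

For (d), let $d$ be the left endpoint of $I$ and let $\beta$ vary over $[\beta_0,(\beta_0+\beta_1)/2]$. Since $gn^{1-2d}/x\ge M^c$, the index $j$ takes at least $c\Lambda$ distinct values. By Theorem~\ref{thm:fixed}(i), one of them satisfies $p_j(d)\le C/\Lambda$. For the corresponding $\beta$ we have $K\le Ca^2\Lambda$, and we take $b=\beta_1$. \qed

\begin{thebibliography}{99}
\bibitem{AV} Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. \emph{IEEE Trans. Inform. Theory} \textbf{44}, 2--15.
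\bibitem{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} \textbf{24}, 2524--2535.
\bibitem{CLS} Castro, R. M., Lugosi, G. and Savalle, P.-A. (2014). Detection of correlations with adaptive sensing. \emph{IEEE Trans. Inform. Theory} \textbf{60}, 7913--7927.
\bibitem{FRPU} Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. \emph{SIAM J. Comput.} \textbf{23}, 1001--1018.
\bibitem{GPH} Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} \textbf{4}, 221--238.
\bibitem{GRS1} Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. \emph{J. Time Ser. Anal.} \textbf{18}, 49--61.
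\bibitem{GRS2} Giraitis, L., Robinson, P. M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. \emph{J. Multivariate Anal.} \textbf{72}, 183--207.
\bibitem{J} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{L} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} \textbf{35}, 454--466.
\bibitem{OPR} Ould Haye, M., Philippe, A. and Robet, C. (2019). Inference for continuous-time long memory randomly sampled processes. arXiv:1908.06735.
\bibitem{PV} Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference} \textbf{140}, 1110--1124.
\bibitem{RMSF} Reisen, V. A., Moulines, E., Soulier, P. and Franco, G. (2007). Log-average periodogram estimator of the memory parameter. arXiv:0712.0814.
\bibitem{RBF} Rizk, A., Bozakov, Z. and Fidler, M. (2012). H-Probe: estimating traffic correlations from sampling and active network probing. arXiv:1208.2870.
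\bibitem{R} Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} \textbf{23}, 1048--1072.
\bibitem{S} Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\bibitem{Y} Yousefi, E., Pronzato, L., Hainy, M., M\"uller, W. G. and Wynn, H. P. (2023). Discrimination between Gaussian process models: active learning and static constructions. \emph{Statist. Papers} \textbf{64}, 1275--1304.
\end{thebibliography}
\end{document}
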